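# On the Minimax Loss of Nonrandomized Decision Processes against an Observing Nature in Finite Repeated Problems

Claude

*Autonomous unpublished manuscript*

We study repeated decision problems with finitely many parameters, moves and signals, in which every step supplies an unbiased estimate of its parameter. A one-step entropy formula is found for the least long-run loss that a nonrandomized statistician can guarantee against a Nature who reacts to signals of her own. This loss can be guaranteed almost surely, uniformly in Nature's strategies and at a polynomial rate.

## INTRODUCTION

Suppose that one statistical decision problem is presented again and again, with parameters $a_1,a_2,\dots$ about which nothing is assumed. The methods of Hannan [6] and Blackwell [2] make the average loss asymptotically no larger than $\varrho(\bar a_n)$, the Bayes risk against the empirical distribution of the first $n$ parameters. These methods toss coins. We ask when the noise in the observations can replace the coins.

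For finite parameter and decision spaces, it can do so if the observations are nonatomic [3]. Samuel [12] dispensed with coins in testing problems with a differentiable $\varrho$. Van Ryzin [16] and Jílovec [7] found that nondegenerate errors in the estimate of $\bar a_n$ are enough. Jílovec proved uniform almost sure convergence of the losses, and showed by an example that his nondegeneracy condition cannot be omitted.

In [7] and [16] the parameters are fixed in advance. Fresh coins also protect against a Nature who watches the decisions, but accumulated noise need not (compare [9, Theorem 4.5]). Each decision betrays part of the noise. Through the parameter, Nature controls both how much noise is produced and how much is betrayed.

The closest results belong to game theory. Following Neyman and Okada [11], Gossner and Vieille [5] found the value of a zero-sum game for a deterministic player with a private independent source. Valizadeh and Gohari [14], [15] allowed the source to leak and studied convergence rates. Gossner and Tomala [4] treated a team whose actions are imperfectly observed. In these models the payoff is a scalar, and the opponent influences neither the source nor the leak.

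Here we remove both restrictions and determine the minimax loss for all finite signal structures that admit unbiased estimates of the parameter at each step (Theorem 2). For example, consider a finite decision problem with linearly independent observation laws, none a point mass, and let Nature see the past decisions. The minimax excess over $\varrho(\bar a_n)$ then tends to

$$V=\sup_{\lambda,\ \beta\ge0}\ \min_\sigma\ \max_a\ \bigl\{r(a,\sigma)-r(a,\lambda)+\beta\,[H_{a,\sigma}(d)-H_a(x)]\bigr\}.$$

Here $\lambda,\sigma$ are randomized decision functions, $r$ is the risk, and the entropies are those of the decision $d$ and the observation $x$.

For testing problems of this kind, $V=0$ exactly when, under every prior, every randomized Bayes decision has no more entropy than the observation, given the parameter (Theorem 4). If a bit is observed through a channel with error probabilities in $(0,\frac12)$ and the loss is zero-one, coins are unnecessary **if and only if the channel is symmetric** (Example 1). We also obtain the minmax payoff in the team problem of [4] when the signals depend on the opponent's action (Theorem 3).

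The lower bound adapts the entropy count of [11] and [5]. For the upper bound we construct a randomized process that puts a price on entropy. This uses the link between approachability and exponential weights [1], and the pricing of a queue as in [10]. We then draw all the moves of this process in advance, as in Kuhn's theorem [8], and show the resulting table to Nature. The main new step, Theorem 1, gives a condition under which she gains almost nothing from seeing it. Limited independence is used there as it is for extractors in [13].

## PREREQUISITES

The symbol $\mathscr P(B)$ denotes the set of finitely supported distributions on $B$, and points are identified with point masses. The letter $H$ denotes entropy, and logarithms are natural. The unit vectors of $\mathbb R^A$ are written $e_a$.

A *repeated problem* consists of finite non-empty sets $A,U,X,Y,I$, distributions $Q_{u,a}$ on $X\times Y$, and vectors $g(u,a)\in[-1,1]^I$. At step $t$ the statistician chooses a move $u_t\in U$, and Nature simultaneously chooses $a_t\in A$. A pair $(x_t,y_t)$ is drawn from $Q_{u_t,a_t}$. The statistician is told $x_t$ and Nature is told $y_t$.

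We call $h_t=(u_1,x_1,\dots,u_t,x_t)$ the *history* and $\omega_t=(a_1,y_1,\dots,a_t,y_t)$ the *record*. A *decision process* $\pi$ assigns a distribution $\pi(\cdot\mid h)$ on $U$ to each history. It is *nonrandomized* if all these distributions are point masses, and it is then a table $F$ of moves indexed by histories. A *strategy* $\tau$ of Nature assigns a distribution on $A$ to each record. Put

$$L_n=\max_{i\in I}\frac1n\sum_{t=1}^n g_i(u_t,a_t),\qquad V_n=\inf_F\sup_\tau \mathsf E_{F,\tau}L_n .$$

Thus Nature knows $F$ when she chooses $\tau$.

We shall use the following condition on estimates and its stronger form.

**(E1)** There is $\psi:U\times X\to\mathbb R^A$ with $\sum_{x,y}Q_{u,a}(x,y)\psi(u,x)=e_a$ for all $u,a$.

**(E2)** There is such a $\psi$ with $\psi(u,x)=e_a$ whenever $Q_{u,a}(x,y)>0$.

Condition (E1) says that, for each $u$, the laws of $x$ under the different parameters are linearly independent. Condition (E2) says that the parameter is disclosed after each step.

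For $\sigma\in\mathscr P(U)$, let $g(\sigma,a)=\sum_u\sigma(u)g(u,a)$, and let $Q^Y_{\sigma,a}$ be the $Y$-marginal of $\sum_u\sigma(u)Q_{u,a}$. The *entropy balance* is

$$\Delta(\sigma,a)=\sum_u\sigma(u)H(Q_{u,a})-H(Q^Y_{\sigma,a}). \tag{1}$$

For a point mass $u$, it is the conditional entropy of $x$ given $y$, so $\Delta(u,a)\ge0$. Both $g(\sigma,\cdot)$ and $\Delta(\sigma,\cdot)$ are extended linearly to $\mathbb R^A$, with $a$ identified with $e_a$.

For $\lambda\in\mathscr P(I)$, write $\lambda g$ for the inner product and define

$$v(\lambda,\beta)=\min_{\sigma\in\mathscr P(U)}\max_{a\in A}\,[\lambda g(\sigma,a)-\beta\Delta(\sigma,a)],\qquad 0\le\beta<\infty, \tag{2}$$

$$v(\lambda,\infty)=\min_{u\in U}\ \max_{a:\ \Delta(u,a)=0}\lambda g(u,a),\qquad \max\emptyset=-\infty, \tag{3}$$

$$V=\sup\{v(\lambda,\beta):\lambda\in\mathscr P(I),\ 0\le\beta\le\infty\}. \tag{4}$$

Clearly $-1\le V\le1$. In general (3) is not the limit of (2). It describes a Nature who never lets the statistician acquire a secret.

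**Lemma 1.** *For every nonrandomized $F$, every $\lambda$ and every $\beta\in[0,\infty]$, there is a strategy $\tau$ such that $\mathsf E_{F,\tau}L_n\ge v(\lambda,\beta)$ for all $n$. Consequently $V_n\ge V$.*

Proof. Let $\beta<\infty$. We define a deterministic $\tau$ recursively. At step $t$, Nature computes the conditional law $\sigma_t$ of $u_t$ given $y^{t-1}=(y_1,\dots,y_{t-1})$. She chooses $a_t$ maximizing $\lambda g(\sigma_t,a)-\beta\Delta(\sigma_t,a)$.

Given $y^{t-1}$, the law of $y_t$ is $Q^Y_{\sigma_t,a_t}$. Given $x^{t-1}$ as well, the law of $(x_t,y_t)$ is $Q_{u_t,a_t}$. Hence

$$\mathsf E\Delta(\sigma_t,a_t)=H(x_t,y_t\mid x^{t-1},y^{t-1})-H(y_t\mid y^{t-1}).$$

The sum over $t\le n$ equals $H(x^n\mid y^n)\ge0$. Therefore

$$n\,\mathsf EL_n\ge\sum_{t\le n}\mathsf E\,\lambda g(\sigma_t,a_t)\ge nv(\lambda,\beta)+\beta H(x^n\mid y^n)\ge nv(\lambda,\beta).$$

Now let $\beta=\infty$. We may assume $v(\lambda,\infty)>-\infty$. If Nature knows $h_{t-1}$, she knows $u_t$ and can choose $a_t$ with $\Delta(u_t,a_t)=0$ and $\lambda g(u_t,a_t)\ge v(\lambda,\infty)$. Then $y_t$ determines $x_t$ almost surely, so she knows $h_t$. Induction completes the proof.

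**Lemma 2.** *There are $\beta_0>0$ and distributions $\sigma(\lambda,\beta)$, for $\lambda\in\mathscr P(I)$ and $0\le\beta\le\beta_0$, such that $\sigma(\lambda,\beta_0)$ is a point mass and*

$$\lambda g(\sigma(\lambda,\beta),a)-\beta\Delta(\sigma(\lambda,\beta),a)\le V,\qquad a\in A. \tag{5}$$

Proof. Choose $\beta_0$ so that $\beta_0\Delta(u,a)\ge2$ whenever $\Delta(u,a)>0$. For $\beta<\beta_0$, take a minimizer in (2). For $\beta=\beta_0$, take a minimizer $u$ in (3). If $\Delta(u,a)=0$, the left side of (5) is at most $v(\lambda,\infty)$. Otherwise it is at most $-1\le V$.

## SOME AUXILIARY RESULTS

We begin with a standard maximal inequality.

**Lemma 3.** *Let $(\mathscr F_t)$ be a filtration, and let $\zeta_t$ be $\mathscr F_{t+1}$-measurable with $\mathsf E(\zeta_t\mid\mathscr F_t)=0$ and $\mathsf E(e^{|\zeta_t|/2}\mid\mathscr F_t)\le M$. If $0<\log n\le n/16$, then*

$$P\Bigl\{\max_{t\le n}\sum_{s\le t}\zeta_s>(16M+3)\sqrt{n\log n}\Bigr\}\le n^{-3}.$$

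Proof. Put $\vartheta=\sqrt{(\log n)/n}\le\frac14$. Since $z^2\le32e^{|z|/4}$, Taylor's formula gives $e^{\vartheta z}\le1+\vartheta z+16\vartheta^2e^{|z|/2}$. Thus $\exp(\vartheta\sum_{s\le t}\zeta_s-16M\vartheta^2t)$ is a positive supermartingale starting at 1. On the event in question it exceeds $n^3$, which has probability at most $n^{-3}$.

Now fix a horizon $n$ and a process $\pi$. A *play* is a pair $z=(h_n,\omega)$ consisting of a history and a record of length $n$. Its probability factorizes as

$$P_{\pi,\tau}(z)=\pi[h_n]\,q(z)\,\tau[\omega],$$

where

$$\pi[h_n]=\prod_t\pi(u_t\mid h_{t-1}),\qquad q(z)=\prod_tQ_{u_t,a_t}(x_t,y_t),\qquad \tau[\omega]=\prod_t\tau(a_t\mid\omega_{t-1}).$$

A play is *possible* if $\pi[h_n]q(z)>0$. Put $p(\omega)=\sum_{h_n}\pi[h_n]q(h_n,\omega)$. For every $\tau$,

$$\sum_\omega\tau[\omega]p(\omega)=1. \tag{6}$$

The posterior distribution $P(h_n\mid\omega)=\pi[h_n]q(h_n,\omega)/p(\omega)$ does not depend on $\tau$. For a possible play we define the *secrecy* at step $t$ by

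$$S_t=\log\frac{\prod_{s\le t}\pi(u_s\mid h_{s-1})}{P(h_{t-1},u_t\mid\omega)}. \tag{7}$$

It measures Nature's final uncertainty about $(h_{t-1},u_t)$, less the information supplied by the statistician's coins. A possible play is *covered* if $S_t\ge\log(4n^9)$ at every step $t$ at which $\pi(\cdot\mid h_{t-1})$ is not a point mass.

**Theorem 1.** *Let $E$ be any set of covered plays. Draw a table $F$ so that each entry $F(h)$ has law $\pi(\cdot\mid h)$ and any $2n^2$ or fewer entries are independent. With probability at least $1-e\,(4|A||Y|/n^2)^n$, the table satisfies*

$$|P_{F,\tau}(E)-P_{\pi,\tau}(E)|\le n^{-2}\quad\text{simultaneously for all }\tau .$$

Proof. Expectations in this proof refer to the drawing of $F$. Fix a record $\omega$ with $p(\omega)>0$. For a history $h$ of length $t$, put

$$W_h=\frac1{p(\omega)}\sum q(h_n,\omega)\prod_{s>t}\mathbf 1\{F(h_{s-1})=u_s\},$$

where the sum runs over the extensions $h_n$ of $h$ with $(h_n,\omega)\in E$. Write $W(\omega)$ for the value at the empty history. Then

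$$P_{F,\tau}(E)=\sum_\omega\tau[\omega]p(\omega)W(\omega),\qquad P_{\pi,\tau}(E)=\sum_\omega\tau[\omega]p(\omega)\,\mathsf EW(\omega).$$

By (6), it suffices to obtain $|W(\omega)-\mathsf EW(\omega)|\le n^{-2}$ for all $\omega$.

Suppose first that all entries are independent. Let $\vartheta=\pm n^4$ and put

$$\mu_h=\mathsf EW_h,\qquad \varphi_h=\log\mathsf Ee^{\vartheta W_h},\qquad \mu_{hu}=\sum_x\mu_{(h,u,x)},\qquad \varphi_{hu}=\sum_x\varphi_{(h,u,x)}.$$

For $t<n$ we have $W_h=\sum_xW_{(h,F(h),x)}$. The variables $W_{(h,u,x)}$ depend on disjoint sets of entries, none of which includes $F(h)$. Hence

$$\mu_h=\sum_u\pi(u\mid h)\mu_{hu},\qquad e^{\varphi_h}=\sum_u\pi(u\mid h)e^{\varphi_{hu}}.$$

We prove by backward induction on the length $t$ of $h$ that

$$0\le\varphi_h-\vartheta\mu_h\le(1-t/n)\mu_h. \tag{8}$$

The left inequality is Jensen's. For $t=n$, the variable $W_h$ is constant and (8) holds. If $\pi(\cdot\mid h)$ is a point mass, (8) follows by summing the induction hypothesis over $x$.

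Suppose that $\pi(\cdot\mid h)$ is not a point mass. Then $\mu_{hu}\le1/(4n^9)$ for each $u$. Indeed, $\mu_{hu}=0$ unless some play of $E$ with record $\omega$ passes through $(h,u)$. For such a play, (7) gives $\mu_{hu}\le e^{-S_{t+1}}$, and the play is covered. The induction hypothesis now yields

$$|\varphi_{hu}|\le2n^4\mu_{hu}\le1,\qquad \varphi_{hu}^2\le\mu_{hu}/n .$$

Using $\log y\le y-1$, and $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\varphi_h\le\sum_u\pi(u\mid h)(\varphi_{hu}+\varphi_{hu}^2)\le\vartheta\mu_h+\Bigl(1-\frac{t+1}n\Bigr)\mu_h+\frac{\mu_h}n.$$

This proves (8).

Put $Z=W(\omega)-\mathsf EW(\omega)$. Since $\mathsf EW(\omega)=P(E\mid\omega)\le1$, inequality (8) gives $\mathsf E\cosh(n^4Z)\le e$. Therefore

$$\mathsf EZ^{2n}\le e\,(2n)!\,n^{-8n}.$$

Each term in the expansion of $Z^{2n}$ involves at most $2n^2$ entries. The moment bound therefore remains true under the independence assumed in the theorem. Markov's inequality gives $P\{|Z|>n^{-2}\}\le e\,(4/n^2)^n$. There are $(|A||Y|)^n$ records, and the theorem follows.

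We next construct the process to which Theorem 1 will be applied. Assume (E1) and put $\hat a_t=\psi(u_t,x_t)$. When (E2) is assumed, we use the $\psi$ given there.

Choose an integer $1\le m\le n$ and a *reserve* $R>0$. Divide the steps into consecutive blocks of length $m$, the last possibly shorter. Let $\alpha_j$ be the sum of the $\hat a_t$ in block $j$. Define the price function

$$b(s)=\beta_0\min\{1,(2-s/R)^+\}.$$

Starting from $G_0=0\in\mathbb R^I$ and $B_0=0$, put

$$\begin{gathered}
\lambda^j_i=\frac{\exp(G_{j-1,i}/R)}{\sum_{l}\exp(G_{j-1,l}/R)},\qquad \beta^j=b(B_{j-1}),\qquad \sigma^j=\sigma(\lambda^j,\beta^j),\\
G_j=G_{j-1}+g(\sigma^j,\alpha_j),\qquad B_j=B_{j-1}+\Delta(\sigma^j,\alpha_j).
\end{gathered} \tag{9}$$

These formulas make sense for arbitrary vectors $\alpha_j$. At each step $t$ of block $j$, the process $\pi$ draws $u_t$ afresh from $\sigma^j$. For such $t$ we also write $\lambda_t,\beta_t,\sigma_t$ for $\lambda^j,\beta^j,\sigma^j$. By Lemma 2, the process randomizes only if $B_{j-1}>R$.

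Let $\mathscr F_t$ be generated by the first $t-1$ steps and by $a_t$. Given $\mathscr F_t$, the move $u_t$ has law $\sigma_t$ and $\hat a_t$ has mean $e_{a_t}$. Constants below, including those implied by "large $n$", depend only on the repeated problem and the choice of $\psi$ and $\beta_0$. They do not depend on $n,m,R$ or $\tau$.

**Lemma 4.** *There is $c_1$ such that, for large $n$ and every $\tau$, with $P_{\pi,\tau}$-probability at least $1-(|I|+1)n^{-3}$,*

$$tL_t\le tV+c_1\bigl(R+nm/R+\sqrt{n\log n}\bigr)\quad\text{for all }t\le n. \tag{10}$$

Proof. Put $\Phi(G)=R\log\sum_ie^{G_i/R}$ and $\Psi(B)=\int_0^Bb(s)\,ds$. Then

$$\Phi(G)\ge\max_iG_i,\qquad \Phi(0)=R\log|I|,\qquad \Psi\le2\beta_0R.$$

The increments of $G_j$ and $B_j$ are $O(m)$, and $b$ has Lipschitz constant $\beta_0/R$. Using Hoeffding's lemma for the first inequality, we have

$$\Phi(G_j)-\Phi(G_{j-1})\le\lambda^jg(\sigma^j,\alpha_j)+O(m^2/R),$$

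$$\Psi(B_j)-\Psi(B_{j-1})\ge\beta^j\Delta(\sigma^j,\alpha_j)-O(m^2/R).$$

The same inequalities hold for a block cut short at step $t$. Subtract them and sum over the at most $2n/m$ blocks. This gives

$$\max_i\sum_{s\le t}g_i(\sigma_s,\hat a_s)\le\sum_{s\le t}\bigl[\lambda_sg(\sigma_s,\hat a_s)-\beta_s\Delta(\sigma_s,\hat a_s)\bigr]+O(R+nm/R).$$

The bracket is bounded, and by (5) its conditional mean given $\mathscr F_s$ is at most $V$. The differences $g_i(u_s,a_s)-g_i(\sigma_s,\hat a_s)$ are bounded and have conditional mean zero. Apply Lemma 3 to the centred bracket and to these $|I|$ sequences to obtain (10).

The choice of $\sigma_t$ depends on the estimates, so it can itself betray noise. The next lemma includes this leak. Put

$$\Gamma=|U|\,(m+1)^{|U||X||A|\lceil n/m\rceil}$$

under (E1), and put $\Gamma=|U|$ under (E2).

**Lemma 5.** *There is $c_2$ such that, for large $n$ and every $\tau$, with $P_{\pi,\tau}$-probability at least $1-2n^{-3}$,*

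$$S_t\ge R-\log\Gamma-c_2\bigl(m+\sqrt{n\log n}\bigr)$$

*at every step $t$ at which $\sigma_t$ is not a point mass.*

Proof. Put

$$\xi_s=\log\frac{Q^Y_{\sigma_s,a_s}(y_s)}{Q_{u_s,a_s}(x_s,y_s)},\qquad T_t=\sum_{s<t}\xi_s .$$

By (1), $\mathsf E(\xi_s\mid\mathscr F_s)=\Delta(\sigma_s,a_s)$. If $q_0$ is the least positive value of $Q_{u,a}(x,y)$, then

$$\mathsf E(e^{|\xi_s|/2}\mid\mathscr F_s)\le q_0^{-1/2}\sum_y Q^Y_{\sigma_s,a_s}(y)^{1/2}\le(|Y|/q_0)^{1/2}.$$

Thus Lemma 3 applies to $\Delta(\sigma_s,\hat a_s)-\xi_s$. At a randomizing step $t$ in block $j$ we have $B_{j-1}>R$, and so $\sum_{s<t}\Delta(\sigma_s,\hat a_s)\ge R-O(m)$. With probability at least $1-n^{-3}$, all randomizing steps therefore satisfy

$$T_t\ge R-O\bigl(m+\sqrt{n\log n}\bigr). \tag{11}$$

It remains to compare $S_t$ with $T_t$. We claim that, for each fixed $t$,

$$\mathsf E_{\pi,\tau}\,e^{T_t-S_t}\le\Gamma. \tag{12}$$

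By (7),

$$e^{T_t-S_t}=\frac{f}{p(\omega)}\prod_{s<t}Q^Y_{\sigma_s,a_s}(y_s), \tag{13}$$

where

$$f=\sum_{x_t,u_{t+1},\dots,u_n,x_n}Q_{u_t,a_t}(x_t,y_t)\prod_{s>t}\pi(u_s\mid h_{s-1})Q_{u_s,a_s}(x_s,y_s).$$

The *label* of a possible play consists of $u_t$ and, for each block, the sum of the errors $\hat a_s-e_{a_s}$ over its steps $s<t$. Each such sum is determined by the counts of the triples $(u,x,a)$ in those steps, and under (E2) it vanishes. Hence there are at most $\Gamma$ labels.

For a label $\ell$, consider the following device, which receives $a_1,a_2,\dots$ one at a time and returns $y_1,y_2,\dots$.

- For the steps before $t$, it reconstructs the sum of estimates in each block as the sum of the corresponding $e_{a_s}$ plus the error prescribed by $\ell$.
- At a step $s<t$, it computes $\sigma_s$ from the completed blocks by (9) and draws $y_s$ from $Q^Y_{\sigma_s,a_s}$.
- From step $t$ on, it simulates the repeated problem. It uses the move prescribed by $\ell$ at step $t$ and follows $\pi$ afterwards, adding the new estimates to the reconstructed sums.

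Let $p_\ell(\omega)$ be the probability that the device returns the signals in $\omega$ when given the parameters in $\omega$. The device never uses a future parameter. Hence $\tau[\omega]p_\ell(\omega)$ is the law of the record when $\tau$ plays against it, and these numbers sum to 1.

On a play with label $\ell$, the right side of (13) equals $p_\ell(\omega)/p(\omega)$. Consequently

$$\mathsf Ee^{T_t-S_t}=\sum_{\omega:\,p(\omega)>0}\tau[\omega]\sum_\ell P(\ell\mid\omega)p_\ell(\omega)\le\sum_\ell\sum_\omega\tau[\omega]p_\ell(\omega)\le\Gamma,$$

which is (12).

By Markov's inequality and a union bound, $S_t\ge T_t-\log\Gamma-4\log n$ for all $t\le n$, except with probability at most $n^{-3}$. Together with (11), this proves the lemma.

## MAIN THEOREMS

**Theorem 2.** *Let a finite repeated problem satisfy* (E1), *let $V$ be given by* (4), *and put $\varepsilon_n=((\log n)/n)^{1/3}$. There are a nonrandomized process $F$ and a constant $c$ such that, for every strategy $\tau$ and every $N\ge2$,*

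$$P_{F,\tau}\{L_n>V+c\,\varepsilon_n\ \text{for some }n\ge N\}\le c/N. \tag{14}$$

*Moreover,*

$$V\le V_n\le V+c\,\varepsilon_n,\qquad n\ge2 .$$

*Under* (E2), *both statements hold with $\varepsilon_n=((\log n)/n)^{1/2}$.*

In the terminology of [7], $(L_n-V)^+\to0$ almost surely uniformly in $\tau$. No nonrandomized process achieves this with a smaller number in place of $V$. In particular, under (E1) the negative orthant is approachable by a nonrandomized process if and only if $V\le0$.

Proof. Fix a large horizon $n$. Take $m=\lceil n\varepsilon_n^2\rceil$ under (E1), and $m=1$ under (E2). In both cases $\log\Gamma$, $m$ and $\sqrt{n\log n}$ are $O(n\varepsilon_n)$.

We can therefore choose a constant $c_3$ such that, for $R=c_3n\varepsilon_n$, the bound of Lemma 5 exceeds $\log(4n^9)$. Then also $nm/R=O(n\varepsilon_n)$.

Let $E$ be the set of covered plays that satisfy (10). This set does not depend on $\tau$. By Lemmas 4 and 5, $P_{\pi,\tau}(E)\ge1-n^{-2}$ for all $\tau$. Theorem 1 now provides a table $F_n$ such that, for a constant $c_4$ and all $\tau$,

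$$P_{F_n,\tau}\{tL_t\le tV+c_4n\varepsilon_n\ \text{for all }t\le n\}\ge1-2n^{-2}. \tag{15}$$

Define $F$ by using $F_{2^k}$ on the epoch $2^k\le t<2^{k+1}$ and ignoring earlier observations. For the finitely many small $k$, use arbitrary tables. Conditionally on the preceding epochs, Nature's behaviour in an epoch is a strategy of the kind already considered, so (15) applies.

For large $N$, the probability that the event in (15) fails in some epoch of length at least $\sqrt N$ is $O(1/N)$. Outside this event, add the bounds over the epochs for each coordinate $i$. For all $n\ge N$ we obtain

$$n(L_n-V)\le4\sqrt N+c_4\sum_{\sqrt N\le 2^k\le n}2^k\varepsilon_{2^k}=O(n\varepsilon_n).$$

This proves (14), small $N$ being absorbed in $c$. Since $L_n$ is bounded, the upper bound on $V_n$ follows after increasing $c$. The lower bound is Lemma 1.

**Note.** The table $F_n$ need not be stored. Let $l=\lceil\log_2n\rceil$ and restrict the weights of $\sigma(\lambda,\beta)$ to multiples of $2^{-l}$. This adds only $O((\log n)/n)$ to the right side of (5), and leaves polynomially many candidates to search.

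Encode histories in a field with $2^{O(n)}$ elements. Read $F_n(h)$ from $l$ bits of the value at $h$ of a random polynomial of degree less than $2n^2$. The entries then have the independence required by Theorem 1. Thus $O(n^3)$ bits, which may be shown to Nature, specify $F_n$, and all but a vanishing fraction of their choices satisfy (15).

**Theorem 3.** *Let $U$ be arbitrary, let $A,X,Y,I$ be finite, and assume* (E1). *Replace the minima in* (2) *and* (3) *by infima. Then $V_n\to V$.*

Proof. Lemma 1 remains valid, because a nonrandomized process can reach only finitely many moves by step $t$.

Fix $\varepsilon>0$. For each $\lambda$, some move $u$ satisfies $\lambda g(u,a)<V+\varepsilon$ for all $a$ with $\Delta(u,a)=0$. This condition is open in $\lambda$, so a finite set $U_0$ of moves serves all $\lambda$. Choose $\beta_0$ for $U_0$ as in Lemma 2. The moves in $U_0$ then bound (2) and (3) by $V+\varepsilon$ for all $\beta\in[\beta_0,\infty]$.

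By compactness of $\mathscr P(I)\times[0,\beta_0]$, finitely many distributions $\sigma$ give the same bound for $\beta\le\beta_0$. Let $U'$ consist of $U_0$ and their supports. The value (4) of the problem restricted to $U'$ is at most $V+\varepsilon$. Theorem 2 gives $\limsup V_n\le V+\varepsilon$, which completes the proof.

As an application, consider a finite game in which a team tries to minimize the payoff of one opponent. The members randomize independently. After each round they receive a common signal $x$ that reveals all actions, and the opponent receives a signal $y$. The law of $(x,y)$ may depend arbitrarily on all actions, including the opponent's.

Take $U$ to be the set of products of the members' mixed actions, and let the scalar $g$ be the opponent's expected payoff, scaled to $[-1,1]$. A profile of behaviour strategies is exactly a nonrandomized process, and (E2) holds. By Theorem 3, the opponent's $n$-round minmax payoff tends to (4).

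We now return to statistical decision problems. Let $A$, the decision space $D$ and the sample space $X$ be finite. Let $w:A\times D\to[0,1]$ be the loss, and let the laws $\nu_a$ on $X$ be linearly independent.

The observation $x$ includes everything learned in one step, such as an estimate of the parameter. Let $U\subset D^X$ be a set of decision functions containing the constants. Restricting $U$ allows part of $x$ to arrive only after the decision. Put

$$r(a,u)=\sum_x\nu_a(x)w(a,u(x)),\qquad \varrho(p)=\min_{u\in U}\sum_ap(a)r(a,u),$$

and extend $r$ linearly to $\mathscr P(U)$. Take $I=U$ and $g_{u'}(u,a)=r(a,u)-r(a,u')$.

The realized excess loss is

$$K_n=\frac1n\sum_{t\le n}w(a_t,u_t(x_t))-\varrho(\bar a_n).$$

It differs from $L_n$ by an average of bounded martingale differences. By Azuma's inequality, Theorem 2 holds with $K_n$ in place of $L_n$. Also $V\ge0$, because $v(\lambda,0)\ge0$ whenever $\lambda$ is Bayes against some prior.

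Two extreme cases are immediate. For $B\subset A$, put

$$\kappa(B)=\max_\lambda\min_u\max_{a\in B}\,[r(a,u)-r(a,\lambda)].$$

If Nature sees nothing, or if she sees $x$, then $\Delta\ge0$. Taking $\sigma=\lambda$ gives $v(\lambda,\beta)\le0$ for finite $\beta$. If she sees $x$, it follows that $V=\max\{0,\kappa(A)\}$. If she sees nothing, as in [7], then $V=\max\{0,\kappa(A_0)\}$, where $A_0$ consists of the parameters whose laws are point masses.

The remaining theorem concerns a Nature who sees the decisions, so that $y=u(x)$. Write $H_a(x)=H(\nu_a)$, and let $H_{a,\sigma}(d)$ be the entropy of $d=u(x)$ for independent $u\sim\sigma$ and $x\sim\nu_a$.

**Theorem 4.** *In the finite decision problem above, suppose that no $\nu_a$ is a point mass and that Nature sees exactly the past decisions, besides her own choices. Then the minimax expected excess loss of nonrandomized processes tends to*

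$$V=\sup_{\lambda,\ 0\le\beta<\infty}\min_\sigma\max_a\bigl\{r(a,\sigma)-r(a,\lambda)+\beta[H_{a,\sigma}(d)-H_a(x)]\bigr\}. \tag{16}$$

*We have $V=0$ if*

$$\sum_ap(a)H_{a,\sigma}(d)\le\sum_ap(a)H_a(x) \tag{17}$$

*for every prior $p$ and every $\sigma\in\mathscr P(U)$ that is Bayes against $p$. If $D=\{0,1\}$ and $w(a,0)\ne w(a,1)$ for all $a$, this condition is also necessary for $V=0$.*

Proof. Here $\Delta(\sigma,a)=H_a(x)-H_{a,\sigma}(d)$. A constant decision function has positive balance for every $a$, so $v(\lambda,\infty)=-\infty$. Theorem 2 gives (16).

Assume the condition, fix $\lambda$ and $\beta$, and denote the expression in braces by $J_a(\sigma)$. To a pair $(\sigma,p)$ assign all pairs $(\sigma',p')$ such that $\sigma'$ is Bayes against $p$ and $p'$ maximizes $\sum_ap'(a)J_a(\sigma)$. This correspondence has non-empty convex values and a closed graph. At a fixed point, which exists by Kakutani's theorem,

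$$\max_aJ_a(\sigma)=\sum_ap(a)J_a(\sigma)\le0,$$

by the Bayes property and (17). Hence $V=0$.

Conversely, suppose that $V=0$, and let $\lambda$ be Bayes against $p$. For each $\beta>0$ there is $\sigma_\beta$ with

$$r(a,\sigma_\beta)-r(a,\lambda)\le\beta\Delta(\sigma_\beta,a),\qquad a\in A.$$

Averaging with respect to $p$ gives $\Delta(\sigma_\beta,p)\ge0$. A limit point $\sigma$ as $\beta\to0$ therefore satisfies (17), and $r(a,\sigma)\le r(a,\lambda)$ for all $a$. Since $\lambda$ is Bayes, the two risks are equal on the support of $p$.

With two decisions of unequal losses, the risk at $a$ determines the law of the decision at $a$. Thus $\lambda$ satisfies (17) as well, and the proof is complete.

In particular, $V=0$ in Theorem 4 whenever $H_a(x)\ge\log|D|$ for all $a$. The first example shows that arbitrarily little entropy may suffice.

**Example 1.** Let $A=D=X=\{0,1\}$, $U=D^X$ and $w(a,d)=\mathbf 1\{a\ne d\}$. Let $\epsilon_a=\nu_a\{x\ne a\}\in(0,\frac12)$, and let Nature see the decisions. Then

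$$V=0\quad\text{if and only if}\quad\epsilon_0=\epsilon_1 .$$

Nonrandomized decision functions always satisfy (17), so only priors giving a posterior tie need checking. A tie at $x=1$ means $p(0)\epsilon_0=p(1)(1-\epsilon_1)$. The Bayes rules then decide 0 at $x=0$, and decide 1 with an arbitrary probability $s$ at $x=1$. With $H_2$ denoting binary entropy, the left side of (17) is

$$\chi(s)=p(0)H_2(s\epsilon_0)+p(1)H_2(s(1-\epsilon_1)),$$

and the right side is $\chi(1)$. Since $\chi$ is concave, (17) holds for all $s\in[0,1]$ exactly when

$$\chi'(1)=p(0)\epsilon_0\,[H_2'(\epsilon_0)-H_2'(\epsilon_1)]\ge0 .$$

This is equivalent to $\epsilon_0\le\epsilon_1$. In the same way, the tie at $x=0$ requires $\epsilon_1\le\epsilon_0$.

**Example 2.** Let $D=\{1,\dots,k\}$ with $k\ge2$, $A=\{0,1\}^k$ and $w(a,d)=a_d$. After deciding, the statistician sees $a$ with each coordinate independently reversed with probability $\epsilon\in(0,\frac12)$. Thus $U$ consists of the constants, and $H_a(x)=\eta$, where $\eta=kH_2(\epsilon)$. If Nature sees the decisions, then

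$$V=\Bigl(1-\frac1k\Bigr)\Bigl(1-\frac{\eta}{\log k}\Bigr)^+ . \tag{18}$$

Indeed,

$$v(\lambda,\beta)=\min_\sigma\Bigl[\sum_d(\sigma(d)-\lambda(d))^++\beta H(\sigma)\Bigr]-\beta\eta.$$

Take either $\sigma=\lambda$ or the point mass at the largest weight of $\lambda$. The minimum is then seen to be at most $\min\{\beta\log k,\,1-1/k\}$, which gives the upper bound in (18).

For the lower bound, let $\lambda$ be uniform and $\beta=(1-1/k)/\log k$. The bracket is concave on each cell cut from the simplex by the hyperplanes $\sigma(d)=1/k$, so its minimum occurs at a vertex. A vertex has $j$ weights equal to $1/k$, one equal to $1-j/k$, and the others zero, where $0\le j\le k-1$. The bracket there equals

$$1-\frac{j+1}k+\beta\Bigl[\frac jk\log k-\Bigl(1-\frac jk\Bigr)\log\Bigl(1-\frac jk\Bigr)\Bigr].$$

This is concave in $j$ and equals $1-1/k$ at both endpoints, which proves (18).

The same calculation applies to the guessing problem at the end of [7], if the parameter is reported after each guess with error probability $\epsilon\in(0,\frac12)$. It gives $V=\frac12(1-H_2(\epsilon)/\log2)>0$ when Nature sees the guesses, although $V=0$ when she sees nothing.

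The exponent $\frac12$ under (E2) cannot be improved in general. In the same guessing problem, disclose the parameter and a private fair bit after each guess. Then $V=0$ by Theorem 4, while independent fair parameters force an expected excess of order $n^{-1/2}$.

We do not know whether the exponent $\frac13$ under (E1) is optimal. Without (E1), only the lower bound $V_n\ge V$ has been proved here. Infinite signal spaces have not been treated.
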